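# Quasimonotone variational inequalities on locally convex sets: local solutions without coercivity and a sharp lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** On an unbounded closed convex set in $\mathbb R^n$, a variational inequality can be unsolvable even for a constant operator. On a disjoint union of such sets, geometry alone may force a local solution. We prove that, for a closed locally convex set $C\subset\mathbb R^n$, $n\ge2$, it suffices to test the skew-symmetric affine operators. If each nonzero one has a nonempty bounded solution set on some component of $C$, then every quasimonotone operator on $\mathbb R^n$ with nonzero values on a dense set has a local Minty solution. It also has a local Stampacchia solution if it is locally upper sign-continuous on $C$. For generic finite unions of disjoint rays the condition is also necessary, and it means that the rays carry outward forces in static equilibrium. Such a union needs at least $n(n+1)/2+1$ rays, and this number is attained. The proof rests on a rigidity theorem at infinity for quasimonotone operators.

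## 1 Introduction

Existence theorems for Stampacchia and Minty variational inequalities usually assume a bounded constraint set or a coercive operator. For convex constraint sets this alternative is well understood. Crouzeix [9] characterized the pseudomonotone problems with a nonempty compact solution set by a recession condition. Coercivity conditions were compared in [10], and Aussel and Hadjisavvas [3] proved existence for quasimonotone, locally upper sign-continuous operators.

Aussel and Chaipunya [1] study local solutions on *locally convex* sets, such as separated unions of convex sets. Their Theorem 4.1 asserts that a quasimonotone, locally upper sign-continuous operator has a local Stampacchia solution on any nonempty locally convex subset of a reflexive space. Their Theorem 4.2(b) is the Minty counterpart. Neither statement assumes boundedness or coercivity, and in this generality both fail: take $C=\mathbb R^n$ and a nonzero constant operator. The proofs solve the problem on a truncation $C\cap U$, but that solution may lie on the boundary of $U$.

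One could repair the statements by requiring a compact component, but this would discard a real phenomenon. On $]-\infty,-1]\cup[1,+\infty[$, a quasimonotone operator cannot point strictly inward on both half-lines, so a local Minty solution always exists. It is therefore natural to ask on which sets the statements of [1] hold.

Our aim is to show that, in $\mathbb R^n$, the answer is governed by the *rigid fields* $x\mapsto Sx+b$ with $S^\top=-S$. We consider quasimonotone operators that take nonzero values on a dense subset of $\mathbb R^n$. This is automatic under local upper sign-continuity on the whole space, and it cannot be dropped (Example 6.2). We obtain three results.

- Every such operator admits a single nonzero rigid field that is nonpositive along all lines by which truncated solutions can escape to infinity (Theorem 4.1).
- If every nonzero rigid field has a nonempty bounded solution set on some component of a closed locally convex set, then both statements of [1] hold on that set for these operators (Theorem 5.1).
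- For generic finite unions of disjoint rays this condition is exact, and the least possible number of rays is $n(n+1)/2+1$ (Corollary 6.1).

The results in [3, 9, 10] impose a condition on one operator and one convex set. Here no growth condition is imposed, and the component carrying the solution depends on the operator. We know of no earlier criterion of this kind. The closest rigidity result we know is that of Bianchi, Hadjisavvas and Schaible [4], where rigid fields arise under the much stronger assumption that both $T$ and $-T$ are pseudomonotone. The duality between monotone fields and webs of cables under tension appears in [8]. Quasimonotone inequalities cannot be added around the loops of a web, so we need webs that are trees. Their construction is the main difficulty.

Section 2 fixes the notation. Section 3 constructs the trees, and Section 4 deduces the rigidity theorem. Existence results are given in Section 5 and applied to unions of rays in Section 6.

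## 2 Preliminaries and notations

Throughout, $n\ge2$ and $[p]=\{1,\dots,p\}$. An operator $T:\mathbb R^n\rightrightarrows\mathbb R^n$ is

- *quasimonotone* if $\langle x^*,y-x\rangle>0$ implies $\langle y^*,y-x\rangle\ge0$, for all $x^*\in T(x)$ and $y^*\in T(y)$;
- *pseudomonotone* if the same conclusion follows from $\langle x^*,y-x\rangle\ge0$;
- *nondegenerate* if $T(x)\setminus\{0\}\ne\emptyset$ for all $x$ in a dense subset of $\mathbb R^n$.

A set $C$ is *locally convex* if each $x\in C$ has a neighbourhood $V$ with $C\cap V$ convex. The operator $T$ is *locally upper sign-continuous* on $C$ if $V$ can be chosen so that $T\setminus\{0\}$ has a submap $\Phi$ on $C\cap V$, with nonempty compact convex values, satisfying
$$\Big(\min_{z^*\in\Phi(y+t(z-y))}\langle z^*,z-y\rangle\ge0\ \ \forall t\in\,]0,1[\Big)\ \Longrightarrow\ \max_{y^*\in\Phi(y)}\langle y^*,z-y\rangle\ge0$$
for all $y,z\in C\cap V$.

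The set $SVI(T,C)$ consists of the $x\in C$ for which some $x^*\in T(x)$ satisfies $\langle x^*,y-x\rangle\ge0$ for all $y\in C$. Requiring this only for $y\in C$ near $x$ defines $LSVI(T,C)$. The set $LMVI(T,C)$ consists of the $x\in C$ such that $\langle y^*,y-x\rangle\ge0$ for all $y\in C$ near $x$ and all $y^*\in T(y)$.

The connected components $D$ of a closed locally convex set $C$ are closed and relatively open. They are convex by the Tietze–Nakajima theorem (see [5]). Hence
$$LSVI(T,C)=\bigcup_D SVI(T,D),\qquad LMVI(T,C)=\bigcup_D LMVI(T,D).$$
We write $D_\infty$ for the recession cone of $D$ and use the following known facts.

**Proposition 2.1.** *Let $D\subset\mathbb R^n$ be nonempty, closed and convex.*

a) [3, Proposition 2.1] *If $D$ is compact and $T$ is quasimonotone, then $LMVI(T,D)\neq\emptyset$.*

b) [3, Lemma 2.1] *If $T$ is locally upper sign-continuous on $D$, then $LMVI(T,D)\subset SVI(T,D)$.*

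c) [9] *Let $T$ be single-valued, continuous and pseudomonotone. Then $SVI(T,D)$ is nonempty and bounded if and only if no $d\in D_\infty\setminus\{0\}$ satisfies $\langle T(x),d\rangle\le0$ for all $x\in D$.*

Let $\mathcal R$ be the space of rigid fields. Its dimension is $N:=n(n+1)/2$. The *wrench* of a pair $(a,d)\in\mathbb R^n\times\mathbb R^n$ is the linear form
$$\omega(a,d)\in\mathcal R^*,\qquad \omega(a,d)(R)=\langle R(a),d\rangle .$$
It is linear in $d$, and $\omega(a+td,d)=\omega(a,d)$. The relation $\sum_i\omega(a_i,d_i)=0$ says that the forces $d_i$, applied at the points $a_i$, have zero resultant and zero moment:
$$\sum_i d_i=0,\qquad \sum_i\langle Sd_i,a_i\rangle=0\quad\text{for every skew-symmetric }S. \tag{1}$$
A family of wrenches *positively spans* $\mathcal R^*$ if the convex cone it generates is $\mathcal R^*$. By separation, this holds exactly when no nonzero $R\in\mathcal R$ makes all of them nonpositive.

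## 3 Trees with ends in prescribed hyperplanes

A *splitting* of $(d_1,\dots,d_m)$ is a finite sequence of *types* $i_k\in[m]$ and *weights* $\lambda_k>0$, $k\in[p]$, such that the weights of each type sum to $1$. We put $e_k=\lambda_kd_{i_k}$ and $e_I=\sum_{k\in I}e_k$.

A family of nonempty subsets of $[p]$ is *laminar* if any two members are nested or disjoint. After adding $[p]$ and the singletons, it becomes a rooted tree. The *children* of a non-singleton member are the maximal members properly contained in it, and they partition it.

**Theorem 3.1.** *Let $d_1,\dots,d_m$ be nonzero vectors spanning $\mathbb R^n$, and suppose that $\sum_i\omega(a_i,d_i)=0$. For each $i$, let $W_i$ be any hyperplane containing the line $a_i+\mathbb Rd_i$. Then there exist a splitting, a laminar family $\mathcal F$, numbers $\tau_I\ge0$ and a point $x$ such that*
$$x+\sum_{I\in\mathcal F,\ I\ni k}\tau_Ie_I\in W_{i_k}\qquad\text{for all }k\in[p]. \tag{2}$$

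Before the proof, we place this result in the literature.

a) Formula (2) describes a tree with root $x$ and edges $\tau_Ie_I$. It is a rational tropical curve with real slopes. In the plane, (1) is the tropical Menelaus condition of Mikhalkin [13].

b) Blomme [6] counts such curves for generic constraints, in particular when the directions of the $W_i$ are determined by one $2$-form. Our hyperplanes will come from an unknown operator, so we must prove existence for all of them.

c) Lemma 3.2 below adapts the known balancing property of the space of trees [12].

Write $W_i=a_i+v_i^\perp$, where $v_i\neq0$ and $\langle v_i,d_i\rangle=0$. Given a splitting, put $h_k=v_{i_k}$. For $I\subset[p]$, define $g_I\in\mathbb R^p$ by $(g_I)_k=\langle h_k,e_I\rangle$ if $k\in I$, and $(g_I)_k=0$ otherwise. Set
$$L=\{(\langle h_k,x\rangle)_k: x\in\mathbb R^n\},\qquad \Lambda=L+\operatorname{span}\{g_I:I\subset[p]\}.$$
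Note that $g_{[p]}=g_{\{k\}}=0$. For $\mu\in\mathbb R^p$ we have
$$\langle\mu,g_I\rangle=\sum_{k<l,\ k,l\in I}s_{kl},\qquad s_{kl}:=\mu_k\langle h_k,e_l\rangle+\mu_l\langle h_l,e_k\rangle. \tag{3}$$
Therefore
$$\Lambda^\perp=\Big\{\mu:\ \sum_k\mu_kh_k=0\ \text{ and }\ s_{kl}=0\text{ for all }k,l\Big\}. \tag{4}$$

Two lemmas are required.

**Lemma 3.1.** *There is a splitting for which $\Lambda=L+\operatorname{span}\{g_{[k]}:k\in[p]\}$.*

*Proof.* Put $w_k=e_{[k]}$. For $\mu\in\mathbb R^p$, put $u_k=\sum_{l\le k}\mu_lh_l$, with $u_0=w_0=0$. Then $\langle\mu,g_{[k]}\rangle=\langle u_k,w_k\rangle$. Taking successive differences, we see that the orthogonal complement $\mathcal K$ of $L+\operatorname{span}\{g_{[k]}\}$ is defined by $u_p=0$ and
$$\mu_k\langle h_k,w_{k-1}\rangle+\langle u_{k-1},e_k\rangle=0\qquad(k\in[p]). \tag{5}$$
Call $\langle h_k,w_{k-1}\rangle$ the *pivot* at position $k$. We must arrange that $\mathcal K\subset\Lambda^\perp$.

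*Step 1: the weights.* Let $M_{ij}=\langle v_i,d_j\rangle$, and draw an arc $j\to i$ when $M_{ij}\ne0$. A *source* is a strongly connected component $Q$ that no arc enters, so that
$$M_{ij}=0\qquad(i\in Q,\ j\notin Q). \tag{6}$$
Choose one *leader* in each source. Every type is reachable from a leader, so we can renumber the types so that each non-leader $i$ has $M_{ij}\neq0$ for some $j<i$. The leader of a source is then its smallest element.

We use $p=3m$ and three consecutive blocks:

- the types $1,\dots,m$, with weights $\alpha_1,\dots,\alpha_m\in\,]0,2/3[$;
- all the types, in an order to be chosen, with weights $1/3$;
- the types $m,\dots,1$, with weights $2/3-\alpha_m,\dots,2/3-\alpha_1$.

The three pivots of type $i$ are
$$\sum_{j<i}\alpha_jM_{ij},\qquad \sum_j\alpha_jM_{ij}+\text{const},\qquad -\sum_{j<i}(2/3-\alpha_j)M_{ij}.$$
The second is a nonconstant function of $\alpha$, because the $d_j$ span $\mathbb R^n$. The first and third are nonconstant unless $i$ is a leader. Fix $\alpha$ so that, for every order of the middle block, all pivots are nonzero except those of the leaders in the first and last blocks.

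*Step 2: reduction to one source.* Let $\mathcal K_Q$ consist of the elements of $\mathcal K$ supported on the positions whose type lies in the source $Q$. We claim that $\mathcal K=\bigoplus_Q\mathcal K_Q$.

Take $\mu\in\mathcal K$. By (5), (6) and induction on $k$, we have $\mu_k=0$ whenever $i_k$ belongs to no source. Let $\mu^Q$ be the part of $\mu$ with types in $Q$, and let $u_k^Q$ be its partial sums. By (6), $\mu^Q$ satisfies (5). The vector $u_p^Q$ is orthogonal to $d_j$ for $j\notin Q$. It equals $-\sum_{Q'\ne Q}u_p^{Q'}$, so it is also orthogonal to $d_j$ for $j\in Q$. Hence $u_p^Q=0$, and the claim follows.

An element of $\mathcal K_Q$ is determined by its coefficient at the first position of the leader. Indeed, (5) determines the subsequent coefficients except at the last position of the leader, and $u_p=0$ determines that one. Thus $\dim\mathcal K_Q\le1$.

By (6), the equations of $\mathcal K_Q$ depend only on the order that the middle block induces on $Q$. These orders can be chosen independently for different sources. We therefore fix one source $Q$.

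*Step 3: the order on $Q$.* Solve (5) along the first block, with coefficient $1$ at the leader of $Q$ and coefficients $0$ outside $Q$. Put $u=u_m$ and $w=w_m$. Then $\langle u,w\rangle=0$.

Moreover, $u\ne0$. The partial sum at the leader is nonzero. If later $u_{k-1}\ne0=u_k$, then $h_k$ is parallel to $u_{k-1}$, which is orthogonal to $w_{k-1}$. This makes the pivot of a non-leader vanish, a contradiction.

Each $\langle v_i,w\rangle$ is nonzero, since any type may open the middle block. Define
$$\nu_i=-\frac{\langle u,d_i\rangle}{\langle v_i,w\rangle}\qquad(i\in[m]).$$
The vector $\nu$ is nonzero and, by (6), supported on $Q$.

*Case 1: $\nu_iM_{ij}+\nu_jM_{ji}=0$ for all $i,j$.* For every $j$,
$$\Big\langle\sum_i\nu_iv_i,d_j\Big\rangle=-\nu_j\Big\langle v_j,\sum_id_i\Big\rangle=0,$$
so $\sum_i\nu_iv_i=0$. By (4), $\mu_k=\lambda_k\nu_{i_k}$ defines a nonzero element of $\Lambda^\perp\cap\mathcal K_Q$. Hence $\mathcal K_Q\subset\Lambda^\perp$ for every order.

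*Case 2: $\nu_iM_{ij}+\nu_jM_{ji}\ne0$ for some $i,j$.* By (6), both $i$ and $j$ lie in $Q$. The vectors $v_i,v_j$ are independent, since otherwise $M_{ij}=M_{ji}=0$. If $u=\xi v_i+\zeta v_j$, then
$$\nu_iM_{ij}+\nu_jM_{ji}=-\frac{M_{ij}M_{ji}\,\langle u,w\rangle}{\langle v_i,w\rangle\langle v_j,w\rangle}=0.$$
So $u,v_i,v_j$ are independent.

Compare two middle blocks that begin with $i,j$ and with $j,i$, and agree afterwards. Suppose that $\mathcal K_Q\ne\{0\}$ for both, and normalize the generators so that $u_m=u$. By (5) at position $m+1$, the two values of $u_{m+2}$ have the form
$$u+\tfrac13\nu_iv_i+\zeta v_j\qquad\text{and}\qquad u+\xi v_i+\tfrac13\nu_jv_j.$$
Since $\langle u_{k-1},e_k\rangle=\langle u_k,e_k\rangle$, we can also solve (5) backwards from $u_p=0$. The only free coefficient is at the last position of the leader, and the equations for $k\ge m+3$ are the same for both orders. The two values of $u_{m+2}$ are therefore proportional. By independence, both equal $u+\frac13(\nu_iv_i+\nu_jv_j)$. But then
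$$0=\big\langle u_{m+2},\,w+\tfrac13(d_i+d_j)\big\rangle=\tfrac19(\nu_iM_{ij}+\nu_jM_{ji}),$$
a contradiction. One of the two orders thus gives $\mathcal K_Q=\{0\}$. ∎

**Lemma 3.2.** *For a splitting as in Lemma 3.1, every element of $\Lambda$ lies in $L+\sum_{I\in\mathcal F}\mathbb R_+g_I$ for some laminar family $\mathcal F$.*

*Proof.* We work in $E=\Lambda/L$ and may assume that $r=\dim E\ge1$. Call a laminar family *basic* if its vectors $g_I$ form a basis of $E$. Lemma 3.1 provides such a family. The union $Y$ of the cones generated by the basic families is therefore closed and has interior points.

Suppose that $Y\neq E$. Choose a segment from an interior point of $Y$ to a point outside $Y$ that avoids the finitely many subspaces spanned by at most $r-2$ of the $g_I$. Its last point $y$ in $Y$ is a boundary point of $Y$. It lies in the relative interior of a facet of a basic cone. Write the corresponding basic family as $\mathcal G\cup\{J\}$, where $\mathcal G$ generates the facet. Choose $\mu\in L^\perp$ with $\langle\mu,g_I\rangle=0$ for $I\in\mathcal G$ and $\langle\mu,g_J\rangle>0$.

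Add $[p]$ and the singletons to $\mathcal G$. Let $A$ be the smallest member of the resulting tree that contains $J$, and let $B_1,\dots,B_q$ be its children. By laminarity, $J$ is a union of children. Since $\mu$ annihilates every $g_{B_a}$, formula (3) gives
$$\langle\mu,g_I\rangle=\sum_{a<b,\ B_a\cup B_b\subset I}\langle\mu,g_{B_a\cup B_b}\rangle$$
for every union $I$ of children. This sum is positive for $I=J$ and zero for $I=A$. Hence $\langle\mu,g_{J'}\rangle<0$ for some $J'=B_a\cup B_b$.

The family $\mathcal G\cup\{J'\}$ is then basic, and its cone lies on the other side of the facet. The two cones cover a neighbourhood of $y$, a contradiction. ∎

*Proof of Theorem 3.1.* Take the splitting of Lemma 3.1 and put $c=(\langle h_k,a_{i_k}\rangle)_k$. Condition (2) reads
$$c=(\langle h_k,x\rangle)_k+\sum_{I\in\mathcal F}\tau_Ig_I.$$
By Lemma 3.2, it suffices to show that $c\in\Lambda$.

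Let $\mu\in\Lambda^\perp$. If $\sum_k\theta_ke_k=0$, then (4) gives, for every $l$,
$$\Big\langle\sum_k\theta_k\mu_kh_k,e_l\Big\rangle=-\mu_l\Big\langle h_l,\sum_k\theta_ke_k\Big\rangle=0.$$
Since the $e_l$ span $\mathbb R^n$, the formula $Se_k=\mu_kh_k$ defines a linear map, which is skew-symmetric by (4). Then (1) yields $\langle\mu,c\rangle=\sum_i\langle Sd_i,a_i\rangle=0$. ∎

## 4 Rigidity at infinity

Let $T$ be nondegenerate and quasimonotone. Denote by $\widehat T$ the operator whose graph is the closure of
$$\{(x,x^*/\|x^*\|):x^*\in T(x)\setminus\{0\}\}.$$
Its values are nonempty compact sets of unit vectors, and it is upper semicontinuous. It is also quasimonotone, because the condition $\min\{\langle x^*,y-x\rangle,\langle y^*,x-y\rangle\}\le0$ passes to limits.

**Definition 4.1.** A pair $(a,d)$ with $d\ne0$ is

- an *escape pair* of $T$ if there are $x_k$ and $x_k^*\in\widehat T(x_k)$ with $\|x_k\|\to\infty$, $x_k/\|x_k\|\to d/\|d\|$ and $\langle x_k^*,a-x_k\rangle\ge0$;
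- a *descent pair* of $T$ if there are a hyperplane $W\supset a+\mathbb Rd$ and an open set $H\supset W$ such that $\langle y^*,d\rangle\le0$ for all $y\in H$ and $y^*\in\widehat T(y)$.

For example, $(a,d)$ is an escape pair if, for arbitrarily large $t$, some nonzero $x^*\in T(a+td)$ satisfies $\langle x^*,d\rangle\le0$.

**Theorem 4.1.** *For every nondegenerate quasimonotone operator $T$ on $\mathbb R^n$, there is a nonzero rigid field $R$ such that $\langle R(a),d\rangle\le0$ for all escape pairs $(a,d)$ of $T$.*

The proof uses two lemmas. The first relates the two kinds of pairs.

**Lemma 4.1.** *If $(a,d)$ is an escape pair, then $a$ is a limit of points $a'$ such that $(a',d)$ is a descent pair.*

*Proof.* Consider the affine functions
$$\ell_k(y)=\frac{\langle x_k^*,y-x_k\rangle}{1+|\langle x_k^*,x_k\rangle|}.$$
They satisfy $\|\nabla\ell_k\|+|\ell_k(0)|=1$, so a subsequence converges to a nonzero affine function $\ell$ with $\ell(a)\ge0$. Dividing $\ell_k(x_k)=0$ by $\|x_k\|$ gives $\langle\nabla\ell,d\rangle=0$.

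The set $H=\{\ell>0\}$ is an open half-space or the whole space, and $a\in\operatorname{cl}H$. Let $y\in H$ and $y^*\in\widehat T(y)$. Quasimonotonicity gives $\langle y^*,y-x_k\rangle\ge0$ for large $k$ in the subsequence, whence $\langle y^*,d\rangle\le0$. Finally, every $a'\in H$ lies on a hyperplane that is parallel to $d$ and contained in $H$. ∎

The second lemma is a form of the known generic single-directionality of quasimonotone operators (see [2]). We include a proof.

**Lemma 4.2.** *There is a dense $G_\delta$ set $\Omega$ on which $\widehat T(y)$ is a singleton $\{t(y)\}$. If $y\in\Omega$, $\tau\ge0$ and some $x^*\in\widehat T(y+\tau e)$ satisfies $\langle x^*,e\rangle\le0$, then $\langle t(y),e\rangle\le0$.*

*Proof.* By Fort's theorem [11], an upper semicontinuous map on $\mathbb R^n$ with nonempty compact values is lower semicontinuous on a dense $G_\delta$ set $\Omega$. Suppose that $y\in\Omega$ and that $y_1^*\neq y_2^*$ belong to $\widehat T(y)$. For $z=y_1^*-y_2^*$ we have $\langle y_1^*,z\rangle>0>\langle y_2^*,z\rangle$. By quasimonotonicity, every element of $\widehat T(y+\varepsilon z)$, $\varepsilon>0$, is nonnegative on $z$. Such elements cannot converge to $y_2^*$, a contradiction.

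For the second assertion we may assume $\tau>0$. Put $x=y+\tau e$ and $y_\varepsilon=y+\varepsilon x^*$. Then $\langle x^*,y_\varepsilon-x\rangle>0$, so $\langle y_\varepsilon^*,y_\varepsilon-x\rangle\ge0$ for $y_\varepsilon^*\in\widehat T(y_\varepsilon)$. As $\varepsilon\downarrow0$ we have $y_\varepsilon^*\to t(y)$, and the assertion follows. ∎

*Proof of Theorem 4.1.* By Lemma 4.1, it suffices to find $R$ for the descent pairs. Suppose that there is none. Their wrenches then positively span $\mathcal R^*$.

Express the vectors of a basis of $\mathcal R^*$ and their opposites as positive combinations of these wrenches, add the expressions, and absorb the coefficients into the directions. We obtain descent pairs $(a_i,d_i)$, $i\in[m]$, whose wrenches span $\mathcal R^*$ and sum to zero. Testing against constant fields shows that the $d_i$ span $\mathbb R^n$. Let $W_i\subset H_i$ be as in Definition 4.1 and apply Theorem 3.1. We may assume that $\mathcal F$ contains the singletons and $[p]$, with $\tau_{[p]}=0$.

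We now unbalance the tree slightly. The $e_k$ span $\mathbb R^n$ and sum to zero. So, for small $\eta\in\mathbb R^n$, there are positive multiples $e_k^\eta$ of $e_k$ with $\sum_ke_k^\eta=\eta$ and $e_k^\eta\to e_k$ as $\eta\to0$. Define the nodes
$$z_I^\eta=x'+\sum_{J\in\mathcal F,\ J\supset I}\tau_Je_J^\eta\qquad(I\in\mathcal F).$$
Let $\eta$ range over the $2n$ signed coordinate vectors of a fixed small length. By (2), we have $z_{\{k\}}^\eta\in H_{i_k}$ for all $k$ whenever $x'$ is close to $x$. By Baire's theorem, we can choose such an $x'$ with all the finitely many nodes in $\Omega$.

We claim that $\langle t(z_I^\eta),e_I^\eta\rangle\le0$ for all $I\in\mathcal F$. For singletons this is the defining property of $H_{i_k}$. Suppose that it holds for every child $B$ of $I$. Since $z_B^\eta=z_I^\eta+\tau_Be_B^\eta$, Lemma 4.2 gives $\langle t(z_I^\eta),e_B^\eta\rangle\le0$. Summing over the children proves the claim for $I$.

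At the root we obtain $\langle t(x'),\eta\rangle\le0$ for all $2n$ vectors $\eta$. This is impossible, since $\|t(x')\|=1$. ∎

## 5 Existence results

**Theorem 5.1.** *Let $C\subset\mathbb R^n$ be nonempty, closed and locally convex. The following are equivalent.*

a) *For every nonzero rigid field $R$, the set $SVI(R,D)$ is nonempty and bounded for some component $D$ of $C$.*

b) *For every choice of one vector $d_D\in D_\infty\setminus\{0\}$ for each component $D$, the wrenches $\omega(a,d_D)$, taken over all $D$ and all $a\in D$, positively span $\mathcal R^*$.*

c) *The set $SVI(T,D)$ is nonempty and bounded for some component $D$ whenever the operator $T$ on $\mathbb R^n$ is of one of the following kinds:*

- i) *nondegenerate, quasimonotone and locally upper sign-continuous on $C$, with $0\notin T(x)$ for $x\in C$;*
- ii) *single-valued, continuous, pseudomonotone and not identically zero.*

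*Under these conditions, $LMVI(T,C)\ne\emptyset$ for every nondegenerate quasimonotone operator $T$. If $T$ is also locally upper sign-continuous on $C$, then $LSVI(T,C)\neq\emptyset$.*

Condition b) holds vacuously when some component is bounded. The content of the theorem is the case where none is.

*Proof.* By Proposition 2.1 c), both a) and b) say that every nonzero $R\in\mathcal R$ admits a component $D$ such that
$$\text{no }d\in D_\infty\setminus\{0\}\text{ satisfies }\langle R(a),d\rangle\le0\text{ for all }a\in D. \tag{7}$$
Nonzero rigid fields are of kind ii), so c) implies a). Assume a) from now on.

Let $T$ be nondegenerate and quasimonotone. Take $R$ from Theorem 4.1 and $D$ as in (7). We first observe:

(∗) There is no sequence $x_k\in D$ with $\|x_k\|\to\infty$ such that, for each $a\in D$ and all large $k$, some $x_k^*\in\widehat T(x_k)$ satisfies $\langle x_k^*,a-x_k\rangle\ge0$.

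Indeed, a cluster point $d$ of $x_k/\|x_k\|$ would belong to $D_\infty$, and $(a,d)$ would be an escape pair for every $a\in D$. This contradicts (7).

For large $k$, Proposition 2.1 a) provides $x_k\in LMVI(\widehat T,D\cap\bar B(0,k))$. Let $a\in D$ with $\|a\|\le k$. For small $s>0$, every element of $\widehat T(x_k+s(a-x_k))$ is nonnegative on $a-x_k$. Letting $s\downarrow0$ gives $x_k^*\in\widehat T(x_k)$ with $\langle x_k^*,a-x_k\rangle\ge0$. By (∗), some $x_k$ has norm less than $k$. This point belongs to $LMVI(\widehat T,D)\subset LMVI(T,D)$. Together with Proposition 2.1 b), this proves the last two assertions.

If $T$ is of kind i), then $SVI(T,D)$ is nonempty by the above and bounded by (∗).

Let $T$ be of kind ii). By pseudomonotonicity and continuity, its zero set is
$$Z=\{z:\langle T(y),y-z\rangle\ge0\ \text{ for all }y\in\mathbb R^n\}.$$
This is a proper closed convex set, possibly empty. Choose $b\ne0$ with $\langle b,\cdot\rangle$ bounded above on $Z$. Put $T'=b$ on $Z$ and $T'=T$ elsewhere. The formula for $Z$ shows that $T'$ is quasimonotone, and $T'$ never vanishes. Take $R$ and $D$ as above for $T'$.

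Suppose that $d\in D_\infty\setminus\{0\}$ satisfies $\langle T(\cdot),d\rangle\le0$ on $D$, and let $a\in D$. Either $a+td\notin Z$ for arbitrarily large $t$, or this ray eventually stays in $Z$, in which case $\langle b,d\rangle\le0$. In both cases $(a,d)$ is an escape pair of $T'$. As $a\in D$ is arbitrary, this contradicts (7). Proposition 2.1 c) now shows that $SVI(T,D)$ is nonempty and bounded. ∎

## 6 Application to unions of rays

Call a closed locally convex set $C$ *unconditionally solvable* if $LSVI(T,C)\neq\emptyset$ for every nondegenerate quasimonotone $T$ that is locally upper sign-continuous on $C$. In this section
$$C=\bigcup_{i=1}^m(a_i+\mathbb R_+d_i),\qquad P=\operatorname{conv}\{\omega(a_i,d_i):i\in[m]\}\subset\mathcal R^*,$$
where $d_i\neq0$ and the rays are pairwise disjoint.

**Theorem 6.1.**

a) *If $0\in\operatorname{int}P$, then $C$ is unconditionally solvable, and $LMVI(T,C)\ne\emptyset$ for every nondegenerate quasimonotone $T$.*

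b) *If $0\notin P$, then some rigid field $R$ without zeros on $C$ satisfies $LSVI(R,C)=LMVI(R,C)=\emptyset$. For odd $n$, it can be chosen without zeros in $\mathbb R^n$.*

c) *One has $LSVI(T,C)\ne\emptyset$ for every continuous monotone $T:\mathbb R^n\to\mathbb R^n$ if and only if $0\in P$.*

*Proof.* Part a) is a special case of Theorem 5.1.

b) Separation gives $R(x)=Sx+b$ with $\langle R(a_i),d_i\rangle<0$ for all $i$. This quantity is constant along the $i$-th ray, so no point of $C$ is a local solution of either type. For odd $n$, the matrix $S$ is singular, and a small change of $b$ moves it out of the range of $S$.

c) Necessity follows from b). For sufficiency, discard some rays and rescale the directions so that (1) holds. Suppose that $T$ has no solution on these rays. By continuity, $\langle T(\cdot),d_i\rangle<0$ on the $i$-th ray.

For $x_t=a_i+td_i$ and $t\ge1$, monotonicity gives
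$$\tfrac1t\langle T(x_t),x_t-x\rangle\ge\tfrac1t\langle T(x),x_t-x\rangle\qquad(x\in\mathbb R^n).$$
The affine functions of $x$ on the left are pointwise bounded below and negative at $a_i$, so they form a bounded family. Along a sequence $t\to\infty$ they converge to
$$\ell_i(x)=c_i+\langle v_i,x-a_i\rangle\ \ge\ \langle T(x),d_i\rangle, \tag{8}$$
where $c_i\le0$ and $v_i=-\lim T(x_t)/t$.

Evaluate (8) along the sequence chosen on the $j$-th ray and divide by $t$. This gives $\langle v_i,d_j\rangle+\langle v_j,d_i\rangle\ge0$. These numbers sum to zero, so they all vanish.

If $\sum\theta_id_i=0$ with all $\theta_i>0$, then $\sum\theta_i\ell_i\ge0$ on $\mathbb R^n$, so $\sum\theta_iv_i=0$. Adding multiples of $(1,\dots,1)$ extends this to all linear relations among the $d_i$. Thus $d_i\mapsto v_i$ is linear and skew on the span of the $d_i$, and it extends to a skew-symmetric map of $\mathbb R^n$.

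By (1), $\sum\ell_i$ is now the constant $\sum c_i\le0$. The right-hand sides of (8) sum to zero, so $c_i=0$ and equality holds in (8) for every $i$. Hence $\langle T(a_i),d_i\rangle=0$, a contradiction. ∎

The condition $0\in\operatorname{int}P$ is known in the theory of grasping as force closure (see [14]). Call a system of $m$ rays or lines *generic* if any $\min\{m,N\}$ of its wrenches are linearly independent. Since the wrenches of all lines span $\mathcal R^*$, this excludes only a proper algebraic set of data $(a_i,d_i)_i$.

**Corollary 6.1.** *A generic union of $m$ disjoint rays is unconditionally solvable if and only if $0\in P$. In that case*
$$m\ \ge\ \frac{n(n+1)}2+1,$$
*and this bound is attained for every $n\ge2$.*

*More precisely, orient $m$ generic lines and take pairwise disjoint forward rays on them. Exactly $2\sum_{k=0}^{N-1}\binom{m-1}{k}$ of the $2^m$ orientations fail to give an unconditionally solvable set. Thus none succeeds for $m\le N$, two succeed for $m=N+1$, and half succeed for $m=2N$.*

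*Proof.* If $0\in P\setminus\operatorname{int}P$, then $0$ is a convex combination of wrenches lying in one supporting hyperplane. By genericity these wrenches are independent, which is impossible. Parts a) and b) of Theorem 6.1 therefore cover all cases. Also, $0\in P$ makes the wrenches dependent, so $m>N$.

The failing orientations correspond to the regions cut out of $\mathcal R$ by $m$ hyperplanes through the origin in general position. Their number is given by Schläfli's formula (see [7]). ∎

For odd $n$, the criterion and the bound are unchanged if the operators must be locally upper sign-continuous on all of $\mathbb R^n$. For even $n$, the rigid field in Theorem 6.1 b) may vanish outside $C$, and we claim the lower bound only for the class defined above.

**Example 6.1.** In the plane, take the four disjoint rays with
$$(a_i)=\big((5,-1),(-1,5),(-5,3),(3,-5)\big),\qquad (d_i)=\big((1,0),(0,1),(-2,1),(1,-2)\big).$$
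In the coordinates $(d,\det(a,d))$, their wrenches are $(1,0,1)$, $(0,1,-1)$, $(-2,1,1)$ and $(1,-2,-1)$. These vectors have rank three and sum zero, so the union is unconditionally solvable. The property is lost if any ray is removed. △

The last example shows that nondegeneracy cannot be omitted, although it concerns points outside $C$.

**Example 6.2.** Let the $d_i$ be pairwise nonparallel, as in Example 6.1. Choose a skew-symmetric $S$ with $\langle Sd_i,d_j\rangle\neq0$ for $i\ne j$. For $\rho\ge1$, let $C_\rho=\bigcup_i(a_i+[\rho,+\infty[\,d_i)$, which has the same wrenches as $C$. Define
$$T(a_i+sd_i)=Sd_i-d_i/s\quad(s\ge\rho),\qquad T=0\ \text{ outside }C_\rho.$$
On $C_\rho$, the operator $T$ is continuous and nonzero. It has no local solution of either type, because $\langle T(\cdot),d_i\rangle<0$ on the $i$-th ray.

Nevertheless, $T$ is quasimonotone for large $\rho$. Only pairs $x=a_i+sd_i$ and $y=a_j+td_j$ with $i\neq j$ need checking. Exchanging them if necessary, assume that $\langle Sd_i,d_j\rangle<0$. Then
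$$\langle T(x),y-x\rangle=t\big(\langle Sd_i,d_j\rangle-\langle d_i,d_j\rangle/s\big)+\|d_i\|^2+\langle Sd_i-d_i/s,\,a_j-a_i\rangle,$$
which is negative for all $s,t\ge\rho$ once $\rho$ is large. △

## 7 Conclusions

The coercivity-free existence statements of [1] fail in general. For nondegenerate quasimonotone operators on $\mathbb R^n$, they hold on every closed locally convex set that passes the rigid-field test of Theorem 5.1. For generic finite unions of disjoint rays the test is exact, and the least number of rays is $n(n+1)/2+1$.

Two questions remain open. We settled the nongeneric case $0\in P\setminus\operatorname{int}P$ only for continuous monotone operators, and we have not treated infinite-dimensional spaces.
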